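\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Si}{\Sigma}
\newcommand{\la}{\lambda}
\newcommand{\vpi}{\varphi}
\newcommand{\tw}{\tilde w}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\0}{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Shifts of Gaussian measures: an elementary proof]
{An elementary proof of the exact bounds for shifts of Gaussian measures}
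\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short self-contained proof is given of Pinelis's exact lower and upper bounds on
$\E w(\X-\vv)/\E w(\X)$. Here $\X$ is a nondegenerate centered Gaussian vector in
$\R^n$, $\vv\in\R^n$, and $w\colon\R^n\to[0,\infty)$ is even and unimodal, with
$\E w(\X)>0$. The proof is an induction on $n$. Its only geometric step is the
observation that the lengths of parallel chords of a convex set form a unimodal
function. The Pr\'ekopa--Leindler theorem and the l'Hospital-type rule used in the
original proof are not needed.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $\X$ be a centered Gaussian vector in $\R^n$ with a nonsingular covariance matrix
$\Si$, and let $w\ge0$ be an even unimodal function with $\E w(\X)>0$. By Anderson's
theorem \cite{anderson}, the ratio $\E w(\X-\vv)/\E w(\X)$ is at most $1$ for every
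$\vv\in\R^n$. By the Cameron--Martin formula and symmetry, it is at least
$e^{-\langle\vv,\Si^{-1}\vv\rangle/2}$. Both estimates are classical; see e.g.\
\cite{li-shao}, or \cite[Section~5.2]{tandon} for a recent short derivation, in which
the first one is obtained from the Brunn--Minkowski inequality.

Pinelis \cite[Theorem~2.1]{pinelis} replaced the upper bound $1$ by the best possible
bound in terms of the width of the set $\{w>0\}$ in the direction of $\Si^{-1}\vv$.
His proof, the only earlier one known to us, first treats the indicator of a symmetric
convex set. The Pr\'ekopa--Leindler theorem shows that the Gaussian measure of the
parallel hyperplane sections of the set is log concave. This function of one variable
is then written, by means of a Stieltjes measure, as a mixture of indicators of
intervals. Finally, the intervals are compared by a l'Hospital-type rule for
monotonicity.

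The purpose of this note is to prove the same theorem from first principles. The point
is that log-concavity is more than the problem requires. Once the denominator is
cleared, the bounds are linear in $w$, so they pass to mixtures. Integrating out a
\emph{single} Gaussian coordinate turns the indicator of a symmetric convex set into a
mixture of chord-length functions, each of which is even and unimodal. Hence the bounds
in dimension $n$ follow from those in dimension $n-1$. In dimension $1$ they say only
that the running mean of a nondecreasing function is nondecreasing.

Beyond calculus and linear algebra, we use Tonelli's theorem and the Lebesgue
measurability of convex sets. In particular, we do not invoke Anderson's theorem or any
other multidimensional inequality of Brunn--Minkowski type. Anderson's bound $1$ for
Gaussian vectors is obtained along the way.

The individual ingredients are old. The decomposition of $w$ into level sets, the
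comparison with intervals, the $\cosh$ identity in the proof of Lemma~\ref{lem:r}, the
linear change of variables, and the extremal slabs all appear in \cite{pinelis}.
Mixtures of indicators of symmetric convex sets, and their closure properties, were
studied by Sherman \cite{sherman}, Dharmadhikari and Jogdeo \cite{dj}, and Kanter
\cite{kanter}. The concavity of chord length is the familiar reason why Steiner
symmetrization preserves convexity. The closest precedent for the induction is a proof
of Pr\'ekopa's theorem by Brascamp and Lieb, reproduced in \cite{simon} and as the
second proof of \cite[Theorem~3.3]{sw}. That proof also integrates one variable at a
time and comes down to chords of level sets. However, it needs an additional
symmetrization argument to recover log-concavity after each integration, and no such
step occurs here.

\medskip

The notation mostly follows \cite{pinelis}:
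\begin{itemize}
\item $\X$ is a centered Gaussian vector in $\R^n$ whose covariance matrix $\Si$ is
nonsingular, and $\ZZ=(Z_1,\dots,Z_n)$ is a standard Gaussian vector;
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and
norm, $\uu\in\R^n$ is a unit vector, and $\e_1:=(1,0,\dots,0)$ in any dimension;
\item $\vpi$ and $\Phi$ are the density and the distribution function of $Z_1$;
\item $\I_A$ and $\I\{\cdot\}$ are the indicators of a set and of a condition, and a set
$A$ is called symmetric if $-A=A$;
\item a function $w\colon\R^n\to[0,\infty)$ is called unimodal if all the sets
$\{w>c\}$, $c\in\R$, are convex; such a function is Lebesgue measurable, and if it is
also even, then it is bounded by $w(\0)$, so that its expectations are finite;
\item for real $t\ge0$,
\begin{equation}\label{eq:r}
r_t(a):=\frac{\Phi(t+a)-\Phi(t-a)}{\Phi(a)-\Phi(-a)}\quad\text{if }0<a<\infty,
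\end{equation}
and $r_t(0):=e^{-t^2/2}$, $r_t(\infty):=1$.
\end{itemize}

\section{Statements of results}\label{results}

\subsection{Exact bounds on the ratio
\texorpdfstring{$\E w(\X-t\uu)/\E w(\X)$}{of expectations}}

\begin{theorem}[{Pinelis \cite[Theorem~2.1]{pinelis}}]\label{th:main}
Let $w\colon\R^n\to[0,\infty)$ be even and unimodal, with $\E w(\X)>0$. Put
\begin{equation}\label{eq:a}
s:=\|\Si^{-1/2}\uu\|,\qquad
a_{\Si,w,\uu}:=\frac1s\,\sup\{\langle\x,\Si^{-1}\uu\rangle\colon w(\x)>0\}
\in[0,\infty].
\end{equation}
Then, for every real $t\ge0$,
\begin{equation}\label{eq:main}
e^{-t^2\langle\uu,\Si^{-1}\uu\rangle/2}=r_{ts}(0)
\le\frac{\E w(\X-t\uu)}{\E w(\X)}\le r_{ts}(a_{\Si,w,\uu})\le1.
\end{equation}
\end{theorem}

The induction will run on the following form of the standard case, in which
$\E w(\ZZ)$ is allowed to vanish.

\begin{proposition}\label{prop:std}
Let $t\in[0,\infty)$ and $a\in[0,\infty]$. Let $w\colon\R^n\to[0,\infty)$ be even and
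unimodal, with $w(\x)=0$ whenever $|x_1|>a$. Then
\begin{equation}\label{eq:std}
r_t(0)\E w(\ZZ)\le\E w(\ZZ-t\e_1)\le r_t(a)\E w(\ZZ).
\end{equation}
\end{proposition}

For completeness we also verify that the bounds are exact; cf.\
\cite[Proposition~2.5]{pinelis}. The value $a_{\Si,w,\uu}=0$ need not be considered,
since it would confine $\{w>0\}$ to a hyperplane, contrary to the condition
$\E w(\X)>0$.

\begin{proposition}\label{prop:exact}
Fix $\Si$, $\uu$, and $t\ge0$, and let $w$ range over the functions allowed in
Theorem~\ref{th:main}.
\begin{enumerate}[(i)]
\item For each $a\in(0,\infty]$, the ratio in \eqref{eq:main} equals $r_{ts}(a)$ for
some $w$ with $a_{\Si,w,\uu}=a$.
\item The infimum of that ratio over all $w$ is $r_{ts}(0)$.
\end{enumerate}
\end{proposition}

\subsection{The rate of change of
\texorpdfstring{$\E w(\X-t\uu)$}{the expectation}}

The differential form of the lower bound follows from the classical Cameron--Martin
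argument alone.

\begin{theorem}[{Pinelis \cite[Theorem~2.7]{pinelis}}]\label{th:der}
For $w$ as in Theorem~\ref{th:main} and every real $t\ge0$,
\begin{equation}\label{eq:der}
\frac d{dt}\E w(\X-t\uu)\ge-t\,\langle\uu,\Si^{-1}\uu\rangle\,\E w(\X-t\uu).
\end{equation}
\end{theorem}

The corresponding bounds in \cite{pinelis} for symmetric convex sets $A$, including
those on the power of tests, are obtained by taking $w=\I_A$ in these two theorems.

\section{Proofs}\label{proofs}

We prove Proposition~\ref{prop:std} and then pass to Theorem~\ref{th:main} by a change
of variables. Proposition~\ref{prop:exact} and Theorem~\ref{th:der}, on which the main
proof does not depend, are treated last.

The base of the induction is the following fact. It is a part of
\cite[Lemma~3.1]{pinelis}, and it is proved here directly.

\begin{lemma}\label{lem:r}
For each real $t\ge0$, the function $r_t$ is nondecreasing on $[0,\infty]$.
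\end{lemma}

\begin{proof}
Since $\vpi(t+x)+\vpi(t-x)=2e^{-t^2/2}\cosh(tx)\,\vpi(x)$, for $a\in(0,\infty]$ we have
\begin{equation}\label{eq:mean}
r_t(a)=\frac{\int_0^a e^{-t^2/2}\cosh(tx)\,\vpi(x)\,dx}{\int_0^a\vpi(x)\,dx}.
\end{equation}
This is a weighted mean, over $[0,a)$, of a nondecreasing function whose value at $0$ is
$r_t(0)$. So $r_t(a)\ge r_t(0)$. Increasing $a$ only brings in values at least as large
as all those already averaged, and hence cannot decrease the mean.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:std}]
Fix $t$ and $a$, and use induction on $n$. The inequalities \eqref{eq:std} are linear in
$w$, and $w=\int_0^\infty\I_{\{w>c\}}\,dc$. So, in each dimension it suffices to treat
$w=\I_A$, where $A$ is a nonempty symmetric convex subset of $\{\x\colon|x_1|\le a\}$.

If $n=1$, then $A$ is an interval with endpoints $\pm b$, where $0\le b\le a$. By the
definition of $r_t$, we have $\P(Z_1-t\in A)=r_t(b)\P(Z_1\in A)$, and \eqref{eq:std}
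follows from Lemma~\ref{lem:r}.

Let $n\ge2$. For $c>0$ and $\x\in\R^{n-1}$, let $\ell_c(\x)$ be the length of the bounded
(possibly empty) interval
\begin{equation*}
J_c(\x):=\{y\in\R\colon(\x,y)\in A,\ \vpi(y)>c\}.
\end{equation*}
These intervals are parallel chords of the set $\{(\x,y)\in A\colon\vpi(y)>c\}$, which is
symmetric and convex. Thus, $\ell_c$ is even, and it vanishes when $|x_1|>a$. It is also
unimodal. Indeed, suppose that $\ell_c(\x)>h$ and $\ell_c(\x')>h$ for some $h\ge0$, and
let $0<\la<1$. By convexity,
\begin{equation*}
J_c\big(\la\x+(1-\la)\x'\big)\supseteq\la J_c(\x)+(1-\la)J_c(\x'),
\end{equation*}
and the right-hand side is an interval of length
$\la\ell_c(\x)+(1-\la)\ell_c(\x')>h$.

The induction hypothesis therefore applies to $\ell_c$. With
$\ZZ':=(Z_1,\dots,Z_{n-1})$, it gives
\begin{equation}\label{eq:ind}
r_t(0)\E\ell_c(\ZZ')\le\E\ell_c(\ZZ'-t\e_1)\le r_t(a)\E\ell_c(\ZZ').
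\end{equation}
Since $\vpi(y)=\int_0^\infty\I\{\vpi(y)>c\}\,dc$, Tonelli's theorem shows that, for every
real $\tau$,
\begin{equation*}
\int_0^\infty\E\ell_c(\ZZ'-\tau\e_1)\,dc
=\E\int_\R\I_A(\ZZ'-\tau\e_1,y)\,\vpi(y)\,dy
=\E\I_A(\ZZ-\tau\e_1).
\end{equation*}
Integrating \eqref{eq:ind} over $c>0$ and using this identity with $\tau=0$ and
$\tau=t$, we get \eqref{eq:std} for $w=\I_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose an orthogonal matrix $Q$ with $Q\e_1=\Si^{-1/2}\uu/s$, and let $T:=\Si^{1/2}Q$.
Then $T\ZZ$ is distributed as $\X$, and
\begin{equation}\label{eq:T}
T(s\e_1)=\uu,\qquad\langle T\z,\Si^{-1}\uu\rangle=sz_1\quad\text{for all }\z\in\R^n.
\end{equation}
The function $\tw:=w\circ T$ is even and unimodal, and
\begin{equation}\label{eq:transfer}
\E w(\X-\tau\uu)=\E\tw(\ZZ-\tau s\e_1)\quad\text{for all real }\tau.
\end{equation}
If $\tw(\z)>0$, then $w(\pm T\z)>0$, so that $|z_1|\le a_{\Si,w,\uu}$ by \eqref{eq:a} and
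\eqref{eq:T}. Proposition~\ref{prop:std}, applied to $\tw$, $ts$, and $a_{\Si,w,\uu}$,
now gives the first two inequalities in \eqref{eq:main}. The third one holds by
Lemma~\ref{lem:r}, as $r_{ts}(\infty)=1$. The equality in \eqref{eq:main} holds because
$s^2=\langle\uu,\Si^{-1}\uu\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For $a\in(0,\infty]$, take $w(\x):=\I\{|\langle\x,\Si^{-1}\uu\rangle|\le as\}$. Then
$a_{\Si,w,\uu}=a$, and $\tw(\z)=\I\{|z_1|\le a\}$ by \eqref{eq:T}. By
\eqref{eq:transfer}, $\E w(\X)>0$ and the ratio in \eqref{eq:main} equals $r_{ts}(a)$.
This proves~(i). By \eqref{eq:mean}, $r_{ts}(a)\to r_{ts}(0)$ as $a\downarrow0$, which
together with \eqref{eq:main} proves~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:der}]
By \eqref{eq:transfer}, the identity $\vpi(x+\tau)=e^{-\tau^2/2-\tau x}\vpi(x)$, and the
evenness of $\tw$,
\begin{equation*}
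e^{t^2s^2/2}\E w(\X-t\uu)=\E\tw(\ZZ)e^{-tsZ_1}=\E\tw(\ZZ)\cosh(tsZ_1).
\end{equation*}
The last expression is nondecreasing in $t\ge0$. It is differentiable in $t$ by dominated
convergence, because $\tw$ is bounded. Hence the derivative of the left-hand side is
nonnegative for $t\ge0$, and this is \eqref{eq:der}.
\end{proof}

\end{document}
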